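\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\innp}[2]{\langle #1,#2\rangle}

\title{Optimal Shuffling for Escaping Local Minima\\
with Stochastic Gradient Descent without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast stochastic gradient descent without replacement (SGDo) can leave a local minimum when its permutations are arbitrary but independent of the data. For $N$ samples and learning rate $T/N$, with $T$ large and fixed, the optimal escape time is $e^{N\cI+o(N)}$. Here $\cI$ is the least mutual information between a data point and its positions in successive epochs that suffices to steer a continuous-time limit out of the minimum. One simple scheme attains the optimum for all non-degenerate losses: cut the sample into blocks, shuffle only the order of the blocks, and redraw the blocks occasionally. This scheme escapes exponentially faster than both random reshuffling and SGD with replacement. For one barrier and long epochs, the exponent can drop by a factor of up to two, and no more. For many barriers the gain is unbounded. In rugged landscapes the scheme reaches a global minimum with an exponent that is bounded independently of the depth of the landscape.
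\end{abstract}

\section{Introduction}
Let $R_z(x)$ be the loss of a parameter $x\in\R^d$ at a data point $z\in\cZ$, let $\nu$ be the distribution of the data, and write $\cR=\int R_z\,\nu(dz)$. Given an i.i.d.\ sample $z(0),\dots,z(N-1)$ and permutations $\pi^0,\pi^1,\dots$ of $\{0,\dots,N-1\}$, SGD without replacement (SGDo) is the recursion
\begin{equation}\label{eq:sgdo}
\chi_{jN+n+1}=\chi_{jN+n}-h\nabla R_{z(\pi^j(n))}(\chi_{jN+n}),\qquad j\in\N_0,\ 0\le n<N .
\end{equation}

\citet{perko} proposes a continuous-time model of \eqref{eq:sgdo} with epochs of length $T=Nh$. In this model a shuffling scheme is represented by a \emph{permuton}, that is, by the joint law of the relative positions $U_1,U_2,\ldots\in[0,1]$ that one data point takes in successive epochs. The permuton fixes the covariance of a Gaussian driver, the epoched Brownian motion. For strongly convex $\cR$, Perko proves a convergence rate for the model that holds for every permuton.

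Once all schemes are described by one object, we can ask which scheme is best. We answer this question for a basic task of non-convex optimization, the escape from a local minimum. With independent sampling, an escape takes about $e^{V/h}$ steps, where $V$ is a barrier determined by the loss. For SGDo, the competing schemes are arbitrary sequences of exponentially many permutations.

The idea is to add the data point $Z$ itself to the permuton. Typically $Z$ is independent of its positions, and \eqref{eq:sgdo} follows the gradient flow. An escape needs an unusual arrangement of the sample, in which $Z$ and $(U_1,\dots,U_J)$ are dependent. During the $j$-th of these epochs the iterates then follow
\begin{equation}\label{eq:intro}
\dot y_t=-\E\big[\nabla R_Z(y_t)\,\big|\,U_j=t/T\big],\qquad t\in[0,T].
\end{equation}
Such an arrangement has probability about $e^{-N I(Z;U_1,\dots,U_J)}$, where $I$ is mutual information. Random reshuffling needs a new coincidence in each epoch and pays $\sum_j I(Z;U_j)$. A scheme with memory can use one coincidence many times.

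\subsection{Summary of Contributions}
All results concern the discrete algorithm \eqref{eq:sgdo} and allow state-dependent noise.
\begin{itemize}
\item For long epochs we find the exact exponent of the optimal escape time over \emph{all} data-independent schemes. It is attained by \emph{lazy block reshuffling}, which uses no knowledge of the loss (Theorem~\ref{thm:main}).
\item For every epoch length and every open target, the same formula gives the best probability of reaching the target in subexponential time. It also gives the amount of information about the data that is needed to steer SGDo there (Theorem~\ref{thm:info}).
\item We compare the optimum with the barrier $V$. As $T\to\infty$, the optimal exponent stays strictly below $V/h$ and is asymptotically at least $V/(2h)$ (Theorem~\ref{thm:half}). The factor $1/2$ is sharp.
\item In landscapes with many local minima, we bound the time to reach a global minimum in terms of the spacing of the minima, with no dependence on their number or their heights (Theorem~\ref{thm:global}). No such bound holds for SGD with replacement (Proposition~\ref{prop:ex}).
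\end{itemize}

\subsection{Related Work}
Escape problems go back to Kramers and to \citet{fw}; see \citet{kifer} for discrete time. \citet{az24,az25} determine the long-run distribution and the global convergence time of SGD with independent sampling. For random reshuffling, \citet{kuhn} compute the effect of anti-correlated noise near a quadratic minimum, and \citet{ben} and \citet{qiu} study saddle points. The closest work on exit times is by \citet{li}. It shows that pointwise gradient laws do not determine exit times under reshuffling, and it reports experiments in which reusing minibatches speeds up the exits of momentum SGD. None of these works optimizes an escape exponent over shuffling schemes.

The question of optimal permutations has been studied for convergence rates by \citet{rajput}, \citet{grab} and \citet{cha}. Shuffling blocks is an existing technique \citep{corgi,nguyen}. That an informed adversary can manipulate SGD through the order of the data was shown by \citet{shum}.

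We borrow several tools. The estimates of Section~\ref{sec:samples} are variants of the large deviation principle for random permutations \citep{trash,kenyon}. Equation~\eqref{eq:intro} is a relaxed control system \citep{warga}. The random coding argument for Theorem~\ref{thm:info} is Shannon's \citep[see][]{cover}, and the identity between a search exponent and an information rate is in the spirit of \citet{arikan}.

\section{Shuffling schemes and plans}\label{sec:plans}
Let $\cZ$ be a compact metric space and $Z\sim\nu$. We write $B(x,r)$ for closed balls, $H(\cdot\,|\,\cdot)$ for relative entropy, and $C$ for constants that may change between lines. The following is assumed throughout.

\medskip\noindent\textbf{Assumption (A1)} \emph{The functions $\nabla R_z(x)$ and $\nabla^2R_z(x)$ are continuous in $(x,z)$, and $\|\nabla^2R_z(x)\|\le L$. There is a closed ball $K$ centred at $0$ with $\innp{x}{\nabla R_z(x)}>0$ for all $x\in\partial K$ and $z\in\cZ$. The critical points of $\cR$ in $K$ have invertible Hessian.}
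\medskip

For small $h$, iterates started in $K$ stay there. Critical points are always understood to lie in $K$, so there are finitely many.

We fix $T>0$, set $h=T/N$ and let $N\to\infty$. We condition on the empirical measure $\nu_N$ of the sample and use only that $\nu_N\to\nu$ weakly, which holds almost surely. Thus, under $\P$, the sample is a uniformly random arrangement of $N$ given points. A \emph{shuffling scheme} is any random sequence $(\pi^j)_{j\in\N_0}$ independent of this arrangement. It may be tailored to $N$, $\nu_N$, the loss and the target. \emph{SGD with replacement} uses an independent draw from $\nu_N$ in every step, and we group its steps into epochs of $N$ as well. For an open set $G\subseteq\R^d$ let
\[\tau_G=\inf\{n\in\N_0:\chi_n\in G\}.\]

\begin{definition}
A \emph{control} is a measurable family $(\beta_t)$ of probability measures on $\cZ$, indexed by a bounded time interval. Its \emph{cost} is $\int H(\beta_t|\nu)\,dt$, and its \emph{paths} are the solutions of
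\[\dot y_t=-\int\nabla R_z(y_t)\,\beta_t(dz).\]
An \emph{order} is a probability measure $\gamma$ on $[0,1]\times\cZ$ with uniform first marginal. We identify it with the control $\beta_t=\gamma(\,\cdot\mid u=t/T)$ on $[0,T]$, whose cost is $TH(\gamma|\Leb\otimes\nu)$. We write $\Psi_\gamma(x)$ for the endpoint of its path from $x$. The order is \emph{balanced} if its second marginal is $\nu$.

A \emph{plan} of length $J$ is the law $\Gamma$ of a vector $(U_1,\dots,U_J,Z)$ in which each $U_j$ is uniform on $[0,1]$ and $Z\sim\nu$. Its \emph{information} is $I(\Gamma)=I(Z;U_1,\dots,U_J)$. Its paths are obtained by running the balanced orders $\gamma^j=\operatorname{Law}(U_j,Z)$ one after another.
\end{definition}

Paths started in $K$ stay in $K$. By the data processing inequality, each order of a plan $\Gamma$ costs at most $TI(\Gamma)$. The law of $(U_1,\dots,U_J)$ is the permuton. For example,
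\begin{enumerate}[(a)]
\item single shuffle has $U_1=\dots=U_J$,
\item random reshuffling has independent $U_j$,
\item flip-flop has $U_{j+1}=1-U_j$.
\end{enumerate}
We define the \emph{information barrier} and the \emph{Kramers barrier} by
\begin{align*}
\cI_T(x,G)&=\inf\{I(\Gamma):\Gamma\text{ is a plan, of any length, whose path from $x$ meets }G\},\\
V(x,G)&=\inf\{\text{cost of }\beta:\beta\text{ is a control whose path from $x$ meets }G\}.
\end{align*}
The second is the usual quasi-potential of SGD with independent sampling.

\begin{definition}
Let $b_N,J_N\to\infty$ be integers with $b_N=o(N)$ and $\log J_N=o(N)$. \emph{Lazy block reshuffling} (LBR) runs in periods of $J_N$ epochs. At the start of a period, shuffle the sample uniformly and cut it into $b_N$ blocks whose sizes differ by at most one. In each epoch of the period, go through the blocks in a new, uniformly random order.
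\end{definition}
One may take $b_N=\lceil\sqrt N\rceil$ and $J_N=\lceil\log N\rceil$. Each step of LBR still uses a single data point.

\section{Main results}
The lower bounds for arbitrary schemes need the noise to be in general position.

\medskip\noindent\textbf{Assumption (A2)} \emph{For $x\ne x'$ in $K$, the law of $(\nabla R_Z(x),\nabla R_Z(x'))$ gives no mass to any affine hyperplane of $\R^{2d}$.}
\medskip

This holds whenever the pair has a density. It also holds for least squares with any smooth, possibly non-convex, regularizer if the data have a density, because a non-zero linear functional of the pair is then a non-constant polynomial in the data. The next assumption describes the escape from one minimum.

\medskip\noindent\textbf{Assumption (A3)} \emph{We have $\chi_0=a$, where $a$ is a local minimum of $\cR$ at which $\Sigma(a):=\operatorname{Cov}\nabla R_Z(a)$ is invertible. The open set $G$ contains all other critical points, $a\notin\overline G$, and $V:=V(a,G)<\infty$.}
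\medskip

For instance, $G$ may be a small neighbourhood of the other critical points.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a $T_0$ such that the following holds for all $T\ge T_0$ and $\eta>0$, with $\cI=\cI_T(a,G)$.
\begin{enumerate}[(a)]
\item $\sup\P\big(\tau_G\le e^{N(\cI-\eta)}\big)\to0$ as $N\to\infty$, where the supremum is over all shuffling schemes.
\item LBR satisfies $\E\tau_G\le e^{N(\cI+\eta)}$ for large $N$.
\end{enumerate}
\end{theorem}

Over subexponential horizons we need no condition on $T$ or $G$.

\begin{theorem}\label{thm:info}
Assume (A1) and (A2). Let $T>0$, let $\chi_0=a$ be a critical point, let $G$ be open and set $\cI=\cI_T(a,G)\in[0,\infty]$. Let $M_N\to\infty$ be integers with $\log M_N=o(N)$.
\begin{enumerate}[(a)]
\item $\frac1N\log\sup\P(\tau_G\le NM_N)\to-\cI$, where the supremum is over all shuffling schemes. LBR attains this limit.
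\item Suppose we may fix a list of $\lceil e^{rN}\rceil$ schemes, where $r>0$, and select one of them after inspecting the sample. Then the best probability of $\{\tau_G\le NM_N\}$ tends to $0$ if $r<\cI$ and to $1$ if $r>\cI$.
\end{enumerate}
\end{theorem}

So $\cI$ is the number of nats per data point that one has to know in order to steer SGDo into $G$. Since $N\cI_T=T\cI_T/h$, the quantity to compare with $V$ is $T\cI_T$.

\begin{theorem}\label{thm:half}
Assume (A1) and (A3).
\begin{enumerate}[(a)]
\item For all $T,\eta>0$, both SGD with replacement and random reshuffling satisfy $\P(\tau_G\le e^{(V-\eta)/h})\to0$.
\item We have
\[0<\frac V2\le\liminf_{T\to\infty}T\cI_T(a,G)\le\limsup_{T\to\infty}T\cI_T(a,G)<V.\]
\end{enumerate}
\end{theorem}

Hence, for long epochs, LBR is exponentially faster than both standard methods on every problem covered by Theorem~\ref{thm:main}. The gain comes from the boundary between two epochs, where a few unusual blocks can be used twice in quick succession. They cannot be used a third time until a whole epoch has passed, which explains the factor $1/2$. If the iterate can wait in another local minimum, this limitation disappears.

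\begin{theorem}\label{thm:global}
Assume (A1). Let $x^*$ minimize $\cR$ on $K$, and let $Q\subseteq K$ be convex and contain all critical points. Suppose there are positive constants $p,v,\sigma,\lambda$ and $\rho\le\ell$ with the following properties.
\begin{enumerate}[(i)]
\item There is a partition of $\cZ$ into classes $\cZ_1,\dots,\cZ_q$ of mass at least $p$, such that for each $x\in Q$ the convex hull of the vectors $\E[\nabla R_Z(x)\mid Z\in\cZ_i]$ contains $B(0,v)$. Moreover, $|\nabla R_z-\nabla\cR|\le\sigma$ on $Q$.
\item Every critical point $c_0$ starts a sequence of critical points $c_0,\dots,c_J=x^*$ such that, for $j\ge1$, we have $|c_j-c_{j-1}|\le\ell$ and $B(c_j,\rho)\subseteq Q$, and $\cR$ is $\lambda$-strongly convex on $B(c_j,\rho)$.
\end{enumerate}
Let $T>\frac{2\ell}{v}\max\{\frac1p,1+\frac{\sigma}{\lambda\rho}\}$. Then, for every $\chi_0\in K$ and every open $G\ni x^*$, LBR satisfies
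\[\limsup_{N\to\infty}\,h\log\E\tau_G\le\frac{2\ell\log q}{pv}.\]
\end{theorem}

As an example, take $d=1$ and additive noise, $R_z(x)=\cR(x)-zx$ with $Z$ uniform on $[-1,1]$. For $k\in\N$ consider
\begin{equation}\label{eq:ripple}
\cR'(x)=\tfrac18\big(2\sin x+\psi(x)\big),\qquad x\in Q=\big[-\tfrac\pi2,6\pi k+\tfrac\pi2\big].
\end{equation}
Here $\psi$ is smooth and monotone, equals $1$ up to $2\pi k+\frac\pi3$, and equals $-1$ from $2\pi k+\frac{2\pi}3$ on. We extend $\cR$ beyond $Q$ so that (A1) holds and there are no further critical points. The result is a rippled double well. The local minimum $a=-\frac\pi6$ is separated from the global minimum $x^*=6\pi k+\frac\pi6$ by a hill of height at least $\pi k/4$.

\begin{proposition}\label{prop:ex}
Consider the additive noise above.
\begin{enumerate}[(a)]
\item Suppose (A1) holds, $\cR'=\frac14\sin$ on $[-\pi,\pi]$, $a=0$ and $G=\{|x|>\pi-\delta\}$. Then $\limsup_{T\to\infty}T\cI_T(a,G)/V\to\frac12$ as $\delta\to0$.
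\item Let $\cR$ be given by \eqref{eq:ripple}, and let $\chi_0=a$, $G=(x^*-1,x^*+1)$ and $T\ge2100$. Then LBR has $\E\tau_G\le e^{178/h}$ for large $N$. SGD with replacement has $\P(\tau_G\le e^{ck/h})\to0$, where $c>0$ does not depend on $k$.
\end{enumerate}
\end{proposition}

\paragraph{Comparison with existing results}
\citet{az25} express the global convergence time of SGD with independent sampling through costs that add up along paths. Theorem~\ref{thm:global} shows that this additivity depends on the sampling. A change of the data order alone, at the same learning rate, can remove the growth of the exponent with the depth.

Since $b_N\to\infty$, the permutations of LBR converge to the same permuton as those of random reshuffling. The two schemes therefore have the same epoched Brownian motion in the sense of \citet{perko,thesis}, although their escape times differ exponentially. The reason is that LBR imitates \emph{every} permuton with probability $e^{-o(N)}$.

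Our results are asymptotic, in fixed dimension, and concern hitting times. We do not claim that LBR stays near $x^*$. Its optimality among all schemes over exponential horizons is proved for the first escape and $T\ge T_0$. For short epochs or several barriers, the optimality we prove is that of Theorem~\ref{thm:info}.

\section{Properties of shuffled samples}\label{sec:samples}
Fix epochs $j_1,\dots,j_J$. Pick an index $n$ uniformly at random and an independent uniform $E\in[0,1]$, and set $U_i=((\pi^{j_i})^{-1}(n)+E)/N$. We call the law of $(U_1,\dots,U_J,z(n))$, given the sample and the permutations, the \emph{empirical plan} of these epochs. It differs from a plan only in having last marginal $\nu_N$, so its weak limit points are plans. The \emph{empirical order} of an epoch is the control that equals $\delta_z$ on $[nh,(n+1)h)$ if step $n$ of the epoch uses $z$. These are the orders of the empirical plan, and they are also defined for SGD with replacement.

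For $m\in\N$ fix a finite partition $\cP_m$ of $\cZ$ into sets of diameter at most $1/m$ with $\nu$-null boundaries. Split $[0,1]^J$ into $m^J$ congruent boxes. A \emph{cell of level $m$} is a product $A\times P$ of a box and a set $P\in\cP_m$.

Suppose each index has been labelled by a box, independently of the arrangement. Let $N_{AP}$ count the indices with label $A$ and data point in $P$. The row sums $N_A$ and column sums $N_P$ do not depend on the arrangement. By Stirling's formula, each table with these sums has probability
\begin{equation}\label{eq:types}
\frac{\prod_AN_A!\,\prod_PN_P!}{N!\,\prod_{A,P}N_{AP}!}
=\exp\Big(-\sum_{A,P}N_{AP}\log\frac{N N_{AP}}{N_AN_P}+O(\log N)\Big).
\end{equation}
The sum is $N$ times the mutual information of the normalized table.

\begin{lemma}\label{lem:upper}
Let $J\in\N$ and $r\ge0$. By a limit point of sets $F_N$ we mean a weak limit of elements of $F_{N_i}$ with $N_i\to\infty$.
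\begin{enumerate}[(a)]
\item Let $F_N$ be sets of empirical plans of length $J$, all of whose limit points have $I(\Gamma)>r$. Then there is a $C$ such that for large $N$, uniformly over all schemes and all choices of $J$ epochs, the empirical plan lies in $F_N$ with probability at most $N^Ce^{-Nr}$.
\item For random reshuffling and SGD with replacement, the same bound holds for sets $F_N$ of $J$-tuples of empirical orders of distinct epochs, provided all limit points satisfy $\sum_jH(\gamma^j|\Leb\otimes\nu)>r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on the permutations, and label each index by the box containing its position vector with $E=0$. Let $\Gamma_N$ be the empirical plan and $\mu_N$ its permuton. Let $H_m(\Gamma_N)$ be the relative entropy of $\Gamma_N$ with respect to $\mu_N\otimes\nu_N$ on the cells of level $m$. It differs from the mutual information of the table by $O(\log N/N)$. There are polynomially many tables, so \eqref{eq:types} gives $\P(H_m(\Gamma_N)>r)\le N^Ce^{-Nr}$.

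It remains to find an $m$ such that $H_m>r$ on $F_N$ for all large $N$. If there is none, we can pick $N_m\to\infty$ and $\Gamma_{N_m}\in F_{N_m}$ with $H_m(\Gamma_{N_m})\le r$. A subsequence converges to a plan $\Gamma$, with permuton $\mu$ say. Approximating a continuous function $f$ uniformly by functions that are constant on cells, we get
\[\int f\,d\Gamma-\log\int e^f\,d(\mu\otimes\nu)\le r.\]
By the Donsker--Varadhan formula, the supremum of the left side over continuous $f$ is $H(\Gamma|\mu\otimes\nu)=I(\Gamma)$. This contradicts $I(\Gamma)>r$.

(b) Use one table for each epoch. These tables are independent. For both methods, the probability of a table is at most $N^Ce^{-NH}$, where $H$ is the relative entropy of the empirical order with respect to $\Leb\otimes\nu_N$ on the cells. This follows from \eqref{eq:types} and from the multinomial formula, respectively. Now argue as in (a) with the sum of the $J$ entropies.
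\end{proof}

\begin{lemma}\label{lem:lower}
Let $\Gamma$ be a plan of length $J$ and $O$ a weak neighbourhood of $\Gamma$. Under LBR, conditionally on the past, the empirical plan of the first $J$ epochs of a period lies in $O$ with probability at least $e^{-NI(\Gamma)-o(N)}$.
\end{lemma}
\begin{proof}
Choose $m$ so large that $O$ contains every probability measure whose masses on the cells of level $m$ are close enough to those of $\Gamma$. Let $\mu$ be the permuton of $\Gamma$. As $b_N\to\infty$, we can label the blocks by boxes, before they are filled, so that the fraction of indices with label $A$ tends to $\mu(A)$.

Consider the event that in the $j$-th epoch the blocks appear sorted by the $j$-th coordinate of their labels, for all $j\le J$. In one epoch there are at most $m^{b_N}$ possible sequences of these coordinates, all equally likely. So the event has probability at least $m^{-Jb_N}=e^{-o(N)}$. Since $\mu$ has uniform marginals, on this event all but $o(N)$ indices have their position vector in the box given by their label.

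Next, there are tables with the required row and column sums such that $N_{AP}/N\to\Gamma(A\times P)$. To obtain them, start from $\lfloor(1-\epsilon_N)N\Gamma(A\times P)\rfloor$, with $\epsilon_N\to0$ slowly, and fill up the rows and columns arbitrarily. By data processing, their mutual information tends to a limit that is at most $I(\Gamma)$. By \eqref{eq:types}, the shuffle at the start of the period produces this table with probability at least $e^{-NI(\Gamma)-o(N)}$. The two events are independent, and on their intersection the empirical plan lies in $O$ for large $N$.
\end{proof}

\section{Differential equations driven by plans}
\subsection{Continuity}
Let $y$ be the path of an order $\gamma$ from $x$, and let $\varphi_t$ be the Jacobian of the flow from time $t$ to time $T$ along $y$. Then $\varphi_T$ is the identity and $\dot\varphi_t=\varphi_t\int\nabla^2R_z(y_t)\,\beta_t(dz)$. For a signed measure $\kappa$ on $[0,1]\times\cZ$ define
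\[D_{x,\gamma}(\kappa)=-T\int\varphi_{uT}\nabla R_z(y_{uT})\,\kappa(du,dz).\]

\begin{lemma}\label{lem:cont}
\begin{enumerate}[(a)]
\item The map $(x,\gamma)\mapsto(y,\varphi)$, for $x\in K$, is continuous from the weak to the uniform topology.
\item During one epoch, the iterates stay within $C/N$ of the path of the empirical order with the same starting point.
\item For orders $\gamma,\gamma'$ and $\gamma_\theta=(1-\theta)\gamma+\theta\gamma'$ we have $\partial_\theta\Psi_{\gamma_\theta}(x)=D_{x,\gamma_\theta}(\gamma'-\gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pairs $(y,\varphi)$ are uniformly bounded and uniformly Lipschitz in time. If $(x_n,\gamma_n)\to(x,\gamma)$, then every uniform limit of $(y^n,\varphi^n)$ solves the integral equations for $(x,\gamma)$, because the integrands are continuous and the sets $\{u\}\times\cZ$ are $\gamma$-null. These equations have a unique solution, which proves (a). Part (b) is the error bound for Euler's method, and (c) is variation of constants.
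\end{proof}
In particular, if the starting points and the empirical plans of $J$ consecutive epochs converge, then the iterates converge uniformly to the path of the limiting plan.

\subsection{Repairing many errors at a fixed price}
To bound all schemes at once we will cut loops out of long trajectories. This leaves small jumps, and the number of jumps may grow as their size shrinks. We show that all of them can be repaired with one small amount of additional information. In this subsection we assume (A2).

\begin{lemma}\label{lem:onto}
Let $x\in K$ and let $\gamma$ be a balanced order with $I(\gamma)<\infty$. Consider the linear space of signed measures $\kappa$ that have zero marginals and satisfy $|\kappa|\le C\gamma$ for some $C$. Then $D_{x,\gamma}$ maps this space onto $\R^d$.
\end{lemma}
\begin{proof}
Suppose $\xi\ne0$ is orthogonal to the image. Set $\xi_t=\varphi_t^\top\xi$ and $F(u,z)=\innp{\xi_{uT}}{\nabla R_z(y_{uT})}$, so that $\int F\,d\kappa=0$ on the space. Let $g$ be the density of $\gamma$ with respect to $\Leb\otimes\nu$, and $w=g\wedge1$. Define functions of $(u,u',z,z')$ by
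\begin{align*}
\Delta&=F(u,z)-F(u',z)-F(u,z')+F(u',z'),\\
\Pi&=w(u,z)\,w(u',z)\,w(u,z')\,w(u',z').
\end{align*}
Let $\kappa$ have density $\iint\Pi\Delta\,du'\,\nu(dz')$ with respect to $\Leb\otimes\nu$. Then $|\kappa|\le4\|F\|_\infty\gamma$. The product $\Pi\Delta$ changes sign when we swap $u$ with $u'$ or $z$ with $z'$. Hence $\kappa$ has zero marginals, and
\[0=\int F\,d\kappa=\frac14\int\Pi\Delta^2\,du\,du'\,\nu(dz)\,\nu(dz').\]
So for almost all $(u,u')$, the function $F(u,\cdot)-F(u',\cdot)$ is $\nu$-a.e.\ constant on $\{z:g(u,z)g(u',z)>0\}$. If this set has positive mass, then (A2) forces first $y_{uT}=y_{u'T}$ and then $\xi_{uT}=\xi_{u'T}$.

As $\gamma$ is balanced, $\iint g(u,z)g(u',z)\,\nu(dz)\,du'=1$ for almost all $u$. Therefore almost every time lies in a level set of positive measure of the Lipschitz function $t\mapsto(y_t,\xi_t)$. There are countably many such level sets, and the derivative vanishes almost everywhere on each of them. Thus $(y_t,\xi_t)=(x,\xi)$ for all $t$. Using balance again,
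\[0=\int_0^T\dot y_t\,dt=-T\nabla\cR(x),\qquad 0=\int_0^T\dot\xi_t\,dt=T\nabla^2\cR(x)\xi.\]
This contradicts (A1).
\end{proof}

We say that a plan with orders $\gamma^1,\dots,\gamma^J$ \emph{$\delta$-leads from $a$ to $G$} if there are $x_1,\dots,x_J\in K$ with
\[|x_1-a|\le\delta,\qquad|x_{j+1}-\Psi_{\gamma^j}(x_j)|\le\delta\quad(j<J),\]
such that the path of $\gamma^J$ from $x_J$ comes within distance $\delta$ of $G$.

\begin{proposition}\label{prop:repair}
Let $a$ be a critical point, $G$ open and $0\le r<\cI_T(a,G)$. There is a $\delta>0$ such that every plan, of any length, that $\delta$-leads from $a$ to $G$ has $I(\Gamma)>r$.
\end{proposition}
\begin{proof}
\emph{Step 1: a finite set of corrections.} The set $\cC$ of balanced orders with information at most $r$ is weakly compact. Fix $(x,\gamma)\in K\times\cC$. By Lemma~\ref{lem:onto} there are $c>0$ and $\kappa_1,\dots,\kappa_d$ with zero marginals, $|\kappa_i|\le\gamma$ and $D_{x,\gamma}(\kappa_i)=ce_i$. The $2d$ balanced orders $\gamma\pm\kappa_i$ are bounded by $2\gamma$, so they have finite information. Their convex hull contains $\gamma^\alpha=\gamma+\sum_i\alpha_i\kappa_i$ for all $|\alpha|\le d^{-1/2}$. By Lemma~\ref{lem:cont} (a) and (c),
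\[\frac1\theta\Big(\Psi_{(1-\theta)\gamma'+\theta\gamma^\alpha}(x')-\Psi_{\gamma'}(x')\Big)\to c\alpha
\qquad\text{as }(\theta,x',\gamma')\to(0,x,\gamma),\]
uniformly in $\alpha$. Once the error is at most $c/(2\sqrt d)$, Brouwer's theorem shows that the left side, as a function of $\alpha$, covers $B(0,c/(2\sqrt d))$.

By compactness of $K\times\cC$ we obtain $c_0,\theta_0>0$ and a finite set $\cO$ of balanced orders of finite information, such that
\begin{equation}\label{eq:cover}
B(\Psi_\gamma(x),c_0\theta)\subseteq\big\{\Psi_{(1-\theta)\gamma+\theta\omega}(x):\omega\in\operatorname{conv}\cO\big\}
\end{equation}
for all $(x,\gamma)\in K\times\cC$ and $0<\theta\le\theta_0$. The set $\cO$ does not depend on $\theta$. We can therefore fix $\theta$ with $r+\theta\sum_{o\in\cO}I(o)<\cI_T(a,G)$. Set $\delta=c_0\theta/(1+2e^{LT})$.

\emph{Step 2: using the same corrections in every epoch.} Suppose the plan $\Gamma$ of $(U_1,\dots,U_J,Z)$ $\delta$-leads from $a$ to $G$ and $I(\Gamma)\le r$. Add an independent uniform $U_0$ and set $x_0=a$. The corresponding order $\gamma^0=\Leb\otimes\nu$ fixes $a$. Flowing backwards from a point of $G$, we move $x_J$ by at most $2\delta e^{LT}$ so that its path under $\gamma^J$ meets $G$. By \eqref{eq:cover}, for $0\le j<J$ there is an $\omega^j\in\operatorname{conv}\cO$ such that $(1-\theta)\gamma^j+\theta\omega^j$ takes $x_j$ exactly to $x_{j+1}$.

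Choose variables $U^o$, $o\in\cO$, with $(U^o,Z)\sim o$. Given $Z$, let them be independent of each other and of $(U_0,\dots,U_J)$. Independently of all this and of each other, choose a Bernoulli variable $\zeta$ with mean $\theta$, and elements $o_j\in\cO$ distributed according to the weights of $\omega^j$. Set $U_J'=U_J$ and
\[U_j'=(1-\zeta)U_j+\zeta U^{o_j},\qquad 0\le j<J.\]
For $j<J$, the pair $(U_j',Z)$ has law $(1-\theta)\gamma^j+\theta\omega^j$. So the path from $a$ of the plan of $(U_0',\dots,U_J',Z)$ meets $G$. Mutual information with $Z$ is subadditive over variables that are conditionally independent given $Z$. Together with data processing, this yields
\[I(Z;U_0',\dots,U_J')\le I(\Gamma)+I\big(Z;\zeta,(\zeta U^o)_{o\in\cO}\big)\le r+\theta\sum_{o\in\cO}I(o)<\cI_T(a,G),\]
a contradiction.
\end{proof}

\subsection{Long epochs}
In this subsection we assume (A3), but not (A2). Fix $\lambda>0$ and a small $\rho>0$ such that $B(a,2\rho)\subseteq K\setminus\overline G$ and $\cR$ is $\lambda$-strongly convex on this ball. We also require that, for $x\in B(a,2\rho)$ and $|v|\le\rho$, the function
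\[z\mapsto1-\innp{\Sigma(x)^{-1}(v+\nabla\cR(x))}{\nabla R_z(x)-\nabla\cR(x)}\]
takes values in $[0,2]$. It is then a probability density with relative entropy at most $1$, and it produces the velocity $v$ at $x$. Hence
\begin{equation}\label{eq:steer}
\text{any }x,x'\in B(a,2\rho)\text{ can be joined at cost at most }|x-x'|/\rho .
\end{equation}
Pinsker's inequality states that $\|\beta_t-\nu\|_1\le e_t:=\sqrt{2H(\beta_t|\nu)}$. So paths in $K$ satisfy $|\dot y_t+\nabla\cR(y_t)|\le Ce_t$, and
\[\partial_t\cR(y_t)\le-\tfrac12|\nabla\cR(y_t)|^2+CH(\beta_t|\nu).\]
This has two consequences. First, $V>0$, since reaching the boundary of $B(a,\rho)$ raises $\cR$ by at least $\lambda\rho^2/2$. Second, for each $\delta>0$ there is a $\Theta(\delta)<\infty$ such that any path in $K\setminus G$ with cost at most $V+1$ spends less than time $\Theta(\delta)$ outside $B(a,\delta)$. Indeed, $|\nabla\cR|$ is bounded away from zero there.

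\begin{lemma}\label{lem:long}
\begin{enumerate}[(a)]
\item Suppose a control takes $x\in B(a,\rho)$ to $\overline G$, and let $\eta>0$. It can be prefixed by a control of cost at most $|x-a|/\rho+\eta$, so that the result takes $a$ into $G$. In particular, it costs at least $V-|x-a|/\rho$.
\item Let $\eta\in(0,1)$. A path of duration $\Theta(\eta\rho)$ that stays in $K\setminus G$ and ends in $\overline G$ costs at least $V-\eta$.
\item For all large $T$, any two paths $y,y'$ in $K\setminus G$ of the same control on $[0,T]$, with cost at most $V$, satisfy $|y_T-y_T'|\le\frac12|y_0-y_0'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The flow is a homeomorphism, so an arbitrarily small shift of $x$ makes the path end in $G$. Now use \eqref{eq:steer}.

(b) If the cost is at most $V$, the path visits $B(a,\eta\rho)$, and (a) applies.

(c) While both paths are in $B(a,\rho)$, we have $\partial_t|y_t-y_t'|\le(-\lambda+Le_t)|y_t-y_t'|$. The remaining times have measure at most $2\Theta(\rho)$, and the rate there is at most $L$. By the Cauchy--Schwarz inequality, the distance is multiplied by at most
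\[\exp\big(-\lambda T+2(\lambda+L)\Theta(\rho)+L\sqrt{2VT}\big),\]
which tends to $0$ as $T\to\infty$.
\end{proof}

The next lemma says that a part of a control that is mirrored at an epoch boundary is paid for only once.

\begin{lemma}\label{lem:replay}
Let $0\le s\le s_1\wedge s_2$. Let $\beta$ be a control of finite cost on $[-s_1,s_2]$ that takes $a$ into $G$ and satisfies $\beta_t=\beta_{-t}$ for $|t|\le s$. Then, with $A=[-s_1,0]\cup[s,s_2]$,
\[\limsup_{T\to\infty}T\cI_T(a,G)\le\int_AH(\beta_t|\nu)\,dt.\]
\end{lemma}
\begin{proof}
Replace $\beta_t$ by $\sum_P\beta_t(P)\nu(\cdot|P)$, where $P$ runs over the sets of positive mass in $\cP_m$. This keeps the symmetry and does not increase $H(\beta_t|\nu)$. For large $m$ the path still ends in $G$, by Lemma~\ref{lem:cont} (a). So we may assume that the densities $d\beta_t/d\nu$ are uniformly bounded.

For large $T$ define a variable $S\in A\cup\{*\}$ jointly with $Z$ by
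\[\P(S\in dt,Z\in dz)=\frac1T\,dt\,\beta_t(dz),\qquad
\P(S=*,Z\in\cdot\,)=\nu-\frac1T\int_A\beta_t\,dt.\]
Given $S=*$, the law of $Z$ has density $1+O(1/T)$, and hence relative entropy $O(T^{-2})$. Thus $T\,I(Z;S)=\int_AH(\beta_t|\nu)\,dt+O(1/T)$.

Set $TU_1=T+S$ if $S\in[-s_1,0]$, and otherwise draw $TU_1$ uniformly from $[0,T-s_1]$. Set $TU_2=|S|$ if $S\in[-s,0]\cup[s,s_2]$, and otherwise draw $TU_2$ uniformly from $[s_2,T]$. This defines a plan with information at most $I(Z;S)$. Up to time $T-s_1$ its control has density $1+O(1/T)$, so by strong convexity the path stays within $O(1/T)$ of $a$. After that the plan runs $\beta$. For large $T$ its path therefore meets $G$.
\end{proof}

\section{Proof of the main theorems}
All upper bounds on hitting times come from the following statement, which needs only (A1).

\begin{proposition}\label{prop:hit}
Let $G$ be open and $r>\max_c\cI_T(c,G)$, where $c$ runs over the critical points. Then LBR satisfies $\E\tau_G\le e^{Nr+o(N)}$, uniformly in $\chi_0\in K$.
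\end{proposition}
\begin{proof}
Let $x\in K$. The gradient flow from $x$ converges to a critical point $c$. Take a plan with information below $r$ whose path from $c$ meets $G$. It does the same from all points near $c$. Prefixing it by independent uniform variables adds epochs of gradient flow and no information. So there is a plan $\Gamma$ with $I(\Gamma)<r$ whose path from $x$ meets $G$.

By Lemma~\ref{lem:cont}, for large $N$ the iterates reach $G$ whenever the starting point is near $x$ and the empirical plan is near $\Gamma$. Cover $K$ by finitely many such neighbourhoods. By Lemma~\ref{lem:lower}, each period then reaches $G$ with conditional probability at least $e^{-Nr}$. Hence $\E\tau_G\le NJ_Ne^{Nr}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
(a) By Lemmas~\ref{lem:lower} and~\ref{lem:cont}, LBR succeeds with probability at least $e^{-N\cI-o(N)}$. For the upper bound we may assume $\cI>0$. Let $0\le r<\cI$, take $\delta$ from Proposition~\ref{prop:repair}, and partition $K$ into $J_0$ sets of diameter at most $\delta$.

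Write $X_j=\chi_{jN}$, and suppose $G$ is reached in epoch $j^*<M_N$. Let $j_1$ be the last $j\le j^*$ for which $X_j$ lies in the same set as $X_0$. If $j_i<j^*$, let $j_{i+1}$ be the last $j\le j^*$ for which $X_j$ lies in the same set as $X_{j_i+1}$. No set is used twice, so we arrive at $j_J=j^*$ for some $J\le J_0$.

Let $F_N$ consist of all empirical plans of epochs $j_1,\dots,j_J$ that can arise in this way. By Lemma~\ref{lem:cont}, applied with the points $X_{j_i}$, every limit point $\delta$-leads from $a$ to $G$. It therefore has information above $r$. Lemma~\ref{lem:upper} (a) and a union bound over $J$ and $j_1,\dots,j_J$ give
\[\P(\tau_G\le NM_N)\le J_0M_N^{J_0}N^Ce^{-Nr}=e^{-Nr+o(N)},\]
uniformly over all schemes.

(b) For $r<\cI$ take a union bound over the list. For $r>\cI$ let the list consist of independent copies of LBR. Each copy starts with its own uniform shuffle. So the copies succeed independently, each with probability at least $e^{-N\cI-o(N)}$, and with probability tending to $1$ one of them succeeds.
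\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Let $0<\eta<1\wedge V/2$ and $\Theta=\Theta(\eta\rho)$.

(a) Suppose $G$ is first reached in epoch $j$. Consider the last $\lceil\Theta/T\rceil+1$ epochs up to and including $j$, or all epochs so far if there are fewer. By Lemma~\ref{lem:long} (b), or (a) in the second case, every limit point of their empirical orders has total cost at least $V-\eta$. By Lemma~\ref{lem:upper} (b), the event has probability at most $N^Ce^{-(V-2\eta)/h}$. Summing over $j$ proves the claim, since $\eta$ is arbitrary.

(b) \emph{Lower bound.} Let $T\ge\Theta$, and let $\Gamma$ be a plan whose path from $a$ meets $G$. Let the path rest at $a$ for negative times. The interval of length $\Theta$ before its first visit to $\overline G$ overlaps at most two epochs. Lemma~\ref{lem:long} (b) gives $2TI(\Gamma)\ge V-\eta$.

\emph{Upper bound.} Take a control of cost at most $V+\eta$ whose path $y$ starts at $a$ and ends at its first visit $t_1$ to $\overline G$. Set $\rho'=\rho\,(1\wedge V/2)$, and let $t_0$ be the time of its last visit to $B(a,\rho')$. Then $t_1-t_0\le\Theta(\rho')$. By Lemma~\ref{lem:long} (a), the cost on $[t_0,t_1]$ is at least $V/2$.

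Split $[t_0,t_1]$ into $n$ equal intervals, and select one whose cost is at least $V/(2n)$. On it, replace the control by its time average. By convexity this does not increase the cost. Keep the path from the right end of the interval onwards, and solve the new equation backwards to time $t_0$. The two controls have the same average over an interval of length at most $\Theta(\rho')/n$. So the left end of the interval moves by at most $C/n^2$, and by Gr\"onwall's inequality the same holds for $y_{t_0}$. Here $C$ does not depend on $n$ or $\eta$. For large $n$ we close the gap at $t_0$ using \eqref{eq:steer}, at cost $C/n^2$. By Lemma~\ref{lem:long} (a), a further cost $\eta$ makes the path end in $G$.

Apply Lemma~\ref{lem:replay} with time $0$ at the midpoint of the selected interval. The second half of that interval is free, so
\[\limsup_{T\to\infty}T\cI_T(a,G)\le V+2\eta-\frac V{4n}+\frac C{n^2}.\]
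Choose $n$ large and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Proposition~\ref{prop:hit}, because $\cI_T(c,G)=0$ for $c\in G$.

For (a), use Theorem~\ref{thm:half} to choose $T_0$ such that, for $T\ge T_0$, we have $0<T\cI\le V$ and Lemma~\ref{lem:long} (c) applies. Let $0\le r<\cI$ and take $\delta$ from Proposition~\ref{prop:repair}. Choose $J$ with $2^{-(J-1)}e^{LT}\operatorname{diam}K\le\delta$.

Suppose $G$ is first reached in epoch $j\ge J-1$. Let $\Gamma$ be a limit point of the empirical plans that epochs $j-J+1,\dots,j$ can have on this event. By Lemma~\ref{lem:cont}, $\Gamma$ has a path $y$ that stays in $K\setminus G$ for $J-1$ epochs and meets $\overline G$ in the last one.

Assume $I(\Gamma)\le r$. Then the path $y'$ of $\Gamma$ from $a$ never meets $G$, by the definition of $\cI$, and each order of $\Gamma$ costs at most $V$. By Lemma~\ref{lem:long} (c), each of the first $J-1$ epochs at least halves the distance between $y$ and $y'$. So $y'$ comes within $\delta$ of $G$ in the last epoch. This contradicts Proposition~\ref{prop:repair}. Hence $I(\Gamma)>r$.

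If $j<J-1$, we use epochs $0,\dots,j$ instead, and Proposition~\ref{prop:repair} gives $I(\Gamma)>r$ directly. Lemma~\ref{lem:upper} (a) now yields, for large $N$ and uniformly over all schemes,
\[\P(\tau_G\le NM)\le M\,N^Ce^{-Nr}\qquad\text{for all }M\in\N.\]
Choosing $r>0$ with $\cI-\eta<r<\cI$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Set $s=2\ell/v$ and $\theta=s/(pT)<1$. Using an independent coin, let $S$ be the class of $Z$ with probability $\theta$, and $S=*$ otherwise. Then $I(Z;S)\le\theta\log q$. For a sequence $c_0,\dots,c_J$ as in (ii), we construct all $U_j$ from $S$ and independent randomness.

Suppose the $j$-th epoch starts in $B(c_{j-1},\rho)\cap Q$. We follow the segment to $c_j$ in time $s$, which needs speed at most $v$. By (i) this is achieved by a control $\beta_t=\sum_iw_i(t)\nu(\cdot|\cZ_i)$ with measurable weights. Given $S=i$, give $TU_j$ the density $w_i(t)/(T\theta\nu(\cZ_i))$ on $[0,s]$. Its total mass is at most $s/(T\theta p)=1$. In all remaining cases draw $TU_j$ uniformly from $[s,T]$.

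Then $U_j$ is uniform. Its order equals $\beta_t$ on $[0,s]$ and $(T\nu-\int_0^s\beta_t\,dt)/(T-s)$ on $[s,T]$. On the second interval the velocity differs from $-\nabla\cR$ by at most $s\sigma/(T-s)<\lambda\rho$. So the path stays in $B(c_j,\rho)$ until the epoch ends.

By induction the path reaches $x^*$, and data processing gives $\cI_T(c_0,G)\le\theta\log q$. Apply Proposition~\ref{prop:hit} and note that $N\theta=2\ell/(pvh)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
For $|w|<1$, the function $\alpha\mapsto\E\int_0^{Z-w}e^{\alpha u}\,du$ increases strictly from $-\infty$ to $\infty$. Let $\Lambda(w)$ be its zero. Then $\Lambda$ is smooth, odd and strictly increasing, and $\E e^{\Lambda(w)(Z-w)}=1$. Set $W(x)=\int_a^x\Lambda(\cR'(u))\,du$.

(a) By the Donsker--Varadhan formula, paths in $[-\pi,\pi]$ satisfy $H(\beta_t|\nu)\ge\partial_tW(y_t)$. Since $W$ is even, $V\ge W(\pi-\delta)$. Equality holds in the first inequality for $\beta_t(dz)=e^{\Lambda(w)(z-w)}\nu(dz)$ with $w=\cR'(y_t)$, and this control has positive velocity when $w>0$. Use it from $\delta/2$ to $\pi-\delta/2$. As $\sin x=\sin(\pi-x)$, it is symmetric about the time at which the path passes $\pi/2$. By \eqref{eq:steer}, going from $0$ to $\delta/2$ costs $O(\delta)$. Thus (A3) holds, and Lemma~\ref{lem:replay} gives $\limsup_TT\cI_T\le W(\pi)/2+O(\delta)$. The matching lower bound is Theorem~\ref{thm:half} (b).

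(b) The local minima are $2\pi j-\frac\pi6$ for $0\le j\le k$ and $2\pi j+\frac\pi6$ for $k<j\le3k$. Theorem~\ref{thm:global} applies with the classes $\{z\le0\}$ and $\{z>0\}$ and the constants
\[q=2,\quad p=\tfrac12,\quad v=\lambda=\tfrac18,\quad\sigma=1,\quad\rho=\tfrac\pi6,\quad\ell=8.\]
It requires $T>128(1+48/\pi)$, which holds for $T\ge2100$. The resulting exponent is $256\log2<178$.

For SGD with replacement set $a'=a+2\pi k$ and $c_1=\int_0^{2\pi}\Lambda\big(\frac18(2\sin u+1)\big)du$. We have $c_1>0$, because $\Lambda$ is odd and strictly increasing. Define
\[\widetilde W(x)=W(x)-\frac{c_1}{4\pi}(x-a),\qquad f(x)=\int_{a-2h}^xe^{\widetilde W(u)/h}\,du.\]
Then $\widetilde W(a)=0$ and $\widetilde W(a')=c_1k/2$. Uniformly in $x\in[a,a']$,
\[\E[f(\chi_{n+1})\mid\chi_n=x]-f(x)=he^{\widetilde W(x)/h}\Big(\E\int_0^{Z-\cR'(x)}e^{\widetilde W'(x)u}\,du+o(1)\Big).\]
This is negative for large $N$, since $\widetilde W'=\Lambda(\cR')-c_1/(4\pi)$. Steps in $Q$ have length at most $2h$. By optional stopping, the probability of going from $[a,a+2h]$ beyond $a'$ without first dropping below $a$ is at most $f(a+2h)/f(a')\le Ce^{-c_1k/(2h)}$. Every visit to $G$ is preceded by such a passage. A union bound over its starting time gives $\P(\tau_G\le n)\le Cne^{-c_1k/(2h)}$, so we can take $c=c_1/3$.
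\end{proof}

\end{document}
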